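\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newcommand{\E}{{\bf E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Tolerating dropouts costs less than one bit\\ in floating-point secret sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Additive sharing hides a real number among several parties as large random summands. It pays for privacy with digits of floating-point precision, and it fails if a single party goes missing. We determine how much more precision is needed so that any $k$ of $n$ parties can form additive shares without communicating, while any $k-1$ learn almost nothing. The answer is less than one bit, for all $k$ and $n$. We find the optimal constant in the trade-off between leakage and the magnitude of the shares, in closed form and over all schemes, linear or not. The optimal scheme can require exponential storage, and for parties that decode linearly this is unavoidable. If each party stores $d$ numbers, with $d$ at least a constant times $n$, then the loss is $\frac12 \log_2(1 + J/\log d)$ bits up to an additive $O(\log\log n)$, where $J = \min(k-1, n-k+1)$. The schemes support Beaver multiplication.
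\end{abstract}

\section{Introduction}

Machines fail, and a computation that needs every one of them fails more often. Guo, Hannun, Knott, van der Maaten, Tygert, and Zhu~\cite{guo} showed how to run secure multiparty computations in ordinary floating-point arithmetic, by splitting each sensitive number into random real summands. Larger summands leak less information but lose more digits to roundoff. Every summand is indispensable, so the data are lost when one party drops out. Over a finite field, the remedy is the threshold scheme of Shamir~\cite{shamir}. Over the reals, Shamir's scheme involves ill-conditioned polynomial extrapolation, and there are few digits to spare. How many digits must tolerance of dropouts cost?

We show that it costs less than one binary digit. At a given small leakage, letting any $k$ of $n$ parties carry on requires summands less than twice as large as those of the best sharing among $k$ fixed parties. For example, with summands of root-mean-square size $10^5$, the scale used in~\cite{guo}, any $k-1$ parties learn less than $3 \times 10^{-10}$ bits about a number in $[-1,1]$, however large $k$ and $n$ may be. The price is storage, and we determine the trade-off between storage and magnitude up to logarithmic factors.

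As in~\cite{guo}, the parties are honest but curious, a trusted dealer distributes the data, and leakage means mutual information computed in exact arithmetic. We require the surviving parties to obtain their summands without interaction. With interaction they could generate fresh summands through a generic protocol in modular arithmetic, but that is the machinery which floating-point schemes aim to avoid.

Section~\ref{sharing} defines the problem and describes the schemes. Section~\ref{leakage} gives the least possible leakage, Section~\ref{storage} treats limited storage, and Section~\ref{numex} tabulates some values. The proofs are in Appendices~\ref{appA}--\ref{appE}.

Throughout, $2 \le k \le n$ and $J = \min(k-1, n-k+1)$. A \emph{quorum} $A$ is a set of $k$ of the $n$ parties, and a \emph{coalition} $B$ is a set of $k-1$ of them.

\section{Additive sharing with dropouts}
\label{sharing}

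Subsection~\ref{schemes} specifies the schemes over which we optimize. Subsection~\ref{gaussian} describes a family that turns out to be optimal, and Subsection~\ref{mult} applies it to multiplication.

\subsection{Width, leakage, and storage}
\label{schemes}

In a \emph{scheme}, a dealer holding $x \in [-1,1]$ sends a random message $S_i$ to each party $i$. On learning that a quorum $A$ containing $i$ will do the work, party $i$ computes from $S_i$ and $A$ a real share $T_{A,i}$. We require that $\sum_{i \in A} T_{A,i} = x$ almost surely, for every $A$. The messages and the local computations are otherwise arbitrary. We measure a scheme in three ways.
\begin{itemize}
\item It has \emph{width} $\gamma$ if $\frac1k \sum_{i \in A} \E\, T_{A,i}^2 \le \gamma^2$ for every $A$ and $x$.
\item Its \emph{leakage} is the supremum of the mutual information $I(X; (S_i)_{i \in B})$, in bits, over all coalitions $B$ and all distributions of the secret $X$ on $[-1,1]$.
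\item It has \emph{storage} $d$ if each $S_i$ consists of $d$ real numbers and each $T_{A,i}$ is a fixed linear combination of them. (The dealer may still be nonlinear.)
\end{itemize}
Width governs roundoff. Rounding the shares to relative precision $\varepsilon$ perturbs their sum by at most $\varepsilon \sum_i |T_{A,i}|$, whose root-mean-square is at most $\varepsilon k \gamma$. In this sense, doubling the width costs one bit.

Local conversion between sharings is classical over finite fields; see~\cite{cdi}. The real and complex schemes of~\cite{sma}, \cite{tw}, and~\cite{mh} use Shamir's polynomials with Gaussian noise. They are well conditioned when $k = n$ and the nodes are roots of unity, but the noise variance prescribed by Theorem~2 of~\cite{mh} grows exponentially in $k$ when $n = 2k-1$. Polynomial growth is available by applying the construction of~\cite{bl} to the monotone formulas of size $O(n^{5.3})$ of~\cite{valiant}, as~\cite{dt} does over the integers. Lattice cryptography has a related need for short shares and short coefficients; see~\cite{aess} and its references. We know of no earlier determination of the optimal leakage with dropouts, nor of its dependence on storage.

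\subsection{Gaussian schemes}
\label{gaussian}

A \emph{design} of dimension $D$ consists of real numbers $c_{A,i}$ and vectors $u_{A,i}, r_B \in \R^D$, indexed by the quorums $A$, their members $i$, and the coalitions $B$, such that
\begin{equation}
\label{design}
\|r_B\| \le 1, \qquad \sum_{i \in A} c_{A,i} = 1, \qquad
\ip{u_{A,i}}{r_B} = c_{A,i} \quad \text{whenever } i \in A \cap B.
\end{equation}
Every party belongs to some coalition, so $|c_{A,i}| \le \|u_{A,i}\|$. We write $u_A = \sum_{i \in A} u_{A,i}$ and call the design \emph{exact} if $u_A = 0$ for every $A$. The \emph{cost} of a design is
\[
\max_A \Bigl( \frac1k \sum_{i \in A} \|u_{A,i}\|^2 \Bigr)^{1/2}.
\]
The design has \emph{storage} $d$ if each space $E_i = \operatorname{span}\{u_{A,i} : A \ni i\}$ has dimension at most $d$.

An exact design and a noise level $\sigma > 0$ define a scheme. The dealer draws a standard normal vector $G \in \R^D$ and sends party $i$ the orthogonal projection of $x r_B + \sigma G$ onto $E_i$, where $B$ is any coalition containing $i$. By~(\ref{design}), the choice of $B$ does not matter. Party $i$ takes the inner product with $u_{A,i}$ and obtains
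\begin{equation}
\label{shares}
T_{A,i} = c_{A,i}\, x + \sigma \ip{u_{A,i}}{G}.
\end{equation}
These shares sum to $x$ over every quorum, and everything that a coalition $B$ receives is a function of $x r_B + \sigma G$.

Exact designs are real monotone span programs in the sense of~\cite{kw}, and their cost is a relative of the witness size of~\cite{reichardt}. Schemes built from span programs in Hilbert space appear in~\cite{csirmaz}, which studies which access structures they can realize.

\subsection{Multiplication}
\label{mult}

Write $[x]$ for the array~(\ref{shares}) of shares for all quorums. The parties add shared numbers by adding their arrays. To multiply $U$ and $X$, they follow Beaver~\cite{beaver}, as in~\cite{guo}. The dealer draws independent centered normal variables $P$ and $R$ of variance $\sigma^2$. Using independent noise vectors, it shares $U$, $X$, $P$, and $R$ at level $\sigma$ and $PR$ at level $\sigma^2$. Some quorum announces its entries of $[U]-[P]$ and $[X]-[R]$, which reveals $U-P$ and $X-R$. Each party then forms its entries of
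\begin{equation}
\label{product}
[PR] + (U-P)\,[R] + (X-R)\,[P] + (U-P)(X-R)/k.
\end{equation}
These sum to $UX$ over every quorum, so a different quorum may perform the next step.

\section{Information leakage}
\label{leakage}

We denote by $\lambda(n,k)$ the infimum of the costs of exact designs, and by $\lambda_d(n,k)$ the infimum over those with storage $d$. The first theorem, proved in Appendix~\ref{appA}, shows that these numbers govern all schemes. Gaussian noise enjoys a similar optimality in differential privacy, as shown by~\cite{nt}.

\begin{theorem}
\label{reduction}
Suppose that $\lambda = \lambda(n,k)$ and $\gamma > \lambda$. Then the infimum $L$ of the leakages of all schemes of width $\gamma$ satisfies
\begin{equation}
\label{sandwich}
\frac{\lambda^2}{\gamma^2 + \lambda^2} \le (2 \ln 2)\, L \le \frac{\lambda^2}{\gamma^2 - \lambda^2}.
\end{equation}
The same holds for schemes with storage $d$, with $\lambda = \lambda_d(n,k)$.
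\end{theorem}

Thus, as $L \to 0$, the least width that achieves leakage $L$ is asymptotic to $\lambda/\sqrt{2 L \ln 2}$. Leakage of order $1/\gamma^2$ is familiar for Gaussian noise (see~\cite{sma}); our concern is the constant. The main theorem evaluates it. Appendix~\ref{appB} proves the theorem and its corollary.

\begin{theorem}
\label{main}
Suppose that $2 \le k \le n$. Then
\begin{equation}
\label{formula}
\lambda(n,k) = \frac{1}{\sqrt{k(n-k+1)}} \sum_{j=1}^{J} \frac{n-2j+1}{\sqrt{j(n-j+1)}}.
\end{equation}
An explicit exact design of dimension $\binom{n}{J} - 1$ attains this cost, with $c_{A,i} = 1/k$ and $\|u_{A,i}\| = \lambda(n,k)$ for all $A$ and $i \in A$.
\end{theorem}

\begin{corollary}
\label{onebit}
Suppose that $2 \le k \le n$. Then
\begin{equation}
1 - \frac1k = \lambda(k,k) \le \lambda(n,k) < 2\, \lambda(k,k).
\end{equation}
Moreover, $\lambda(n,k) \to 2$ as $J \to \infty$, so the factor $2$ is the best possible.
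\end{corollary}

The next theorem, proved in Appendix~\ref{appC}, gives bounds for multiplication that are likewise independent of $n$ and $k$.

\begin{theorem}
\label{beaver}
Suppose that $U$ and $X$ are random variables in $[-1,1]$, that $\sigma \ge 2$, and that the parties follow Subsection~\ref{mult} with the design of Theorem~\ref{main}. Then every entry of each of the four terms in~(\ref{product}) has root-mean-square less than $3\sigma^2$. The mutual information between $(U,X)$ and all that a coalition observes is at most $6/\sigma^2$ bits, even if every quorum makes the announcements.
\end{theorem}

\section{Storage}
\label{storage}

The design of Theorem~\ref{main} has polynomial dimension when either $k$ or $n-k$ is fixed, and exponential dimension when the quorums are majorities. The next theorem shows that any design of bounded cost has $nd$ exponential in $J$. Its proof, in Appendix~\ref{appD}, views the vectors $r_B$ as a quantum random access code and applies the entropy argument of Nayak~\cite{nayak}.

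\begin{theorem}
\label{lower}
Suppose that $d$ is a positive integer. Then
\begin{equation}
\lambda_d(n,k)^2 \ge \frac{J}{8 \log_2(nd+1)}.
\end{equation}
\end{theorem}

This bound is nearly attained over the whole range from linear to exponential storage. The construction, in Appendix~\ref{appE}, starts from a random design that is cheap but inexact and makes it exact through a geometric series of tensor powers.

\begin{theorem}
\label{upper}
There is an absolute constant $C$ such that, whenever $d \ge Cn$,
\begin{equation}
\lambda_d(n,k)^2 \le C \min\left( J,\; 1 + \frac{J (\ln n)^2}{\ln d} \right).
\end{equation}
\end{theorem}

Since also $\lambda_d(n,k) \ge \lambda(n,k) \ge 1/2$, the two theorems show that $\lambda_d(n,k)^2$ equals $1 + J/\ln d$ to within a factor $O((\ln n)^2)$ for all $d \ge Cn$. In particular, $O(n)$ numbers per party limit the loss to $\frac12 \log_2 J + O(1)$ bits, and no polynomial amount of storage saves more than $O(\log\log n)$ of those bits.

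Storage here counts real numbers and ignores their precision. A party that stores its table of shares needs no arithmetic to look one up. A party that stores coordinates in an orthonormal basis of $E_i$ must evaluate one inner product, for which a worst-case error analysis calls for $O(\log d)$ guard bits. We leave open the remaining logarithmic factor, and whether nonlinear decoding can compress the optimal scheme.

\section{Numerical examples}
\label{numex}

Table~\ref{values} evaluates~(\ref{formula}) for majority quorums. In the case $n = 3$ and $k = 2$, the optimal scheme is easy to picture. Take unit vectors $r_1$, $r_2$, $r_3$ in the plane at mutual angles of $120$ degrees. Party $i$ holds $S_i = x r_i + \sigma G$, and when working with party $j$ it uses the share $\ip{r_i - r_j}{S_i}/3$.

\begin{table}[h]
\begin{center}
\begin{tabular}{rrcc}
$n$ & $k$ & $\lambda(n,k)$ & bits lost \\\hline
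2 & 2 & 0.500 & 0.00 \\
3 & 2 & 0.577 & 0.21 \\
5 & 3 & 0.832 & 0.32 \\
9 & 5 & 1.090 & 0.45 \\
19 & 10 & 1.352 & 0.59 \\
$2k-1$ & $\to \infty$ & 2.000 & 1.00
\end{tabular}
\end{center}
\caption{Optimal costs, and the precision $\log_2(\lambda(n,k)/\lambda(k,k))$ lost by tolerating $n-k$ dropouts}
\label{values}
\end{table}

\appendix

\section{Proof of Theorem~\ref{reduction}}
\label{appA}

For the upper bound, take an exact design of cost $\mu < \gamma$ and set $\sigma^2 = \gamma^2/\mu^2 - 1$. Since $|c_{A,i}| \le \|u_{A,i}\|$, the shares~(\ref{shares}) satisfy $\frac1k \sum_i \E\, T_{A,i}^2 \le \mu^2 (1+\sigma^2) = \gamma^2$. The scheme has the same storage as the design.

The mutual information between an input and an output is at most the average Kullback--Leibler divergence of the conditional law of the output from any fixed law. The divergence of $x r_B + \sigma G$ from $\sigma G$ is $x^2 \|r_B\|^2/(2\sigma^2) \le 1/(2\sigma^2)$ nats. Hence $(2 \ln 2) L \le \mu^2/(\gamma^2 - \mu^2)$, and we let $\mu$ tend to $\lambda$.

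For the lower bound, take any scheme of width $\gamma$, and let $\rho$ be $2 \ln 2$ times its leakage. We may assume that $\rho < 1$. Let $X$ be uniform on $\{-1,1\}$, and set
\[
h_B = \E(X \mid (S_i)_{i \in B}), \qquad \rho_B = \E\, h_B^2 = \E\, X h_B.
\]
The information that $B$ obtains is $\frac12 \E[(1+h_B)\ln(1+h_B) + (1-h_B)\ln(1-h_B)] \ge \rho_B/2$ nats, so $\rho_B \le \rho$. In the Hilbert space of square-integrable random variables, define
\[
c_{A,i} = \E\, X T_{A,i}, \qquad \tilde u_{A,i} = T_{A,i} - c_{A,i} X, \qquad
\tilde r_B = \frac{h_B - \rho_B X}{1 - \rho_B}.
\]
Then $\sum_i c_{A,i} = 1$, $\sum_i \tilde u_{A,i} = 0$, and $\|\tilde r_B\|^2 = \rho_B/(1-\rho_B)$. Each $\tilde u_{A,i}$ is orthogonal to $X$, so $\|\tilde u_{A,i}\|^2 \le \E\, T_{A,i}^2$. If $i \in A \cap B$, then $T_{A,i}$ is a function of $(S_l)_{l \in B}$. In that case $\E\, T_{A,i} h_B = c_{A,i}$, and
\[
\ip{\tilde u_{A,i}}{\tilde r_B} = \frac{c_{A,i} - c_{A,i}\, \rho_B}{1 - \rho_B} = c_{A,i}.
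\]

The number $\delta = \rho/(1-\rho)$ is positive, since the $c_{A,i}$ do not all vanish. Therefore $u_{A,i} = \sqrt{\delta}\, \tilde u_{A,i}$ and $r_B = \tilde r_B/\sqrt{\delta}$ form an exact design of cost at most $\gamma \sqrt{\delta}$. The map $T_{A,i} \mapsto \tilde u_{A,i}$ is linear, so the design has storage $d$ if the scheme does. Thus $\lambda^2 \le \gamma^2 \rho/(1-\rho)$, which rearranges to the lower bound in~(\ref{sandwich}).

\section{Proofs of Theorem~\ref{main} and Corollary~\ref{onebit}}
\label{appB}

We show that $\lambda(n,k)$ is the sum of the singular values of an explicit operator, and we calculate them. All function spaces in this appendix carry the inner products of uniform probability measures. A kernel $\psi(A,i;B)$ acts on functions of coalitions by $(\psi f)(A,i) = \E_B\, \psi(A,i;B) f(B)$. Define
\[
\Psi(A,i;B) = \begin{cases} 1/|A \setminus B|, & i \notin B, \\ 0, & i \in B. \end{cases}
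\]
We have $\sum_{i \in A} \Psi(A,i;B) = 1$, so by symmetry $\Psi$ maps the constant $1$ to the constant $1/k$.

We use the following standard facts about the Johnson scheme; see~\cite{delsarte} and~\cite{filmus}. The space of real functions on coalitions is an orthogonal sum of permutation-invariant subspaces $V_0, \dots, V_J$. The space $V_0$ consists of the constants, and $V_j$ has dimension
\[
D_j = \binom{n}{j} - \binom{n}{j-1} = \binom{n}{j} \frac{n-2j+1}{n-j+1}.
\]
For distinct parties $a_1, b_1, \dots, a_j, b_j$, the space $V_j$ contains
\begin{equation}
\label{test}
f(B) = \prod_{l=1}^j \bigl( 1_B(a_l) - 1_B(b_l) \bigr).
\end{equation}
Any operator whose entry at $(B',B)$ depends only on $|B' \setminus B|$ acts on each $V_j$ as a scalar. For the Laplacian $\Delta$ of the graph that joins $B$ and $B'$ when $|B' \setminus B| = 1$, the scalar is $j(n-j+1)$.

\begin{lemma}
\label{spectrum}
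Suppose that $1 \le j \le J$. Then $\Psi^* \Psi$ acts on $V_j$ as $\omega_j^2$, where
\[
\omega_j = \frac{1}{j \binom{n}{j}} \sqrt{\frac{j(n-j+1)}{k(n-k+1)}}.
\]
\end{lemma}

\begin{proof}
By symmetry, $\Psi^*\Psi$ acts on $V_j$ as a scalar, so it suffices to show that $\|\Psi f\| = \omega_j \|f\|$ there. Let $H_m = 1 + 1/2 + \dots + 1/m$, with $H_0 = 0$, and define
\[
(\Gamma f)(B') = -\E_B\, H_{|B' \setminus B|} f(B), \qquad
(\nabla f)(A,i) = f(A \setminus \{i\}) - \frac1k \sum_{a \in A} f(A \setminus \{a\}).
\]
For $i \in A$ we have $-H_{|(A \setminus \{i\}) \setminus B|} = -H_{|A \setminus B|} + \Psi(A,i;B)$. Subtracting the average over $i$ shows that $\nabla \Gamma$ has kernel $\Psi - 1/k$. Hence $\Psi = \nabla \Gamma$ on $V_j$.

Next, $\|\nabla f\|^2 = \ip{f}{f - Wf}$, where $W$ is the random walk that adds a uniformly chosen party to a coalition and then removes a uniformly chosen party. This walk moves to each neighbor with probability $1/(k(n-k+1))$. Thus, for $f \in V_j$,
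\begin{equation}
\label{grad}
\|\nabla f\|^2 = \frac{\ip{f}{\Delta f}}{k(n-k+1)} = \frac{j(n-j+1)}{k(n-k+1)} \|f\|^2.
\end{equation}

It remains to find the eigenvalue $\tau_j$ of $\Gamma$ on $V_j$. Set $t = k-1$. Take $f$ from~(\ref{test}) and a coalition $B'$ containing every $a_l$ and no $b_l$, so that $\tau_j = (\Gamma f)(B')$. Only coalitions $B$ with exactly one member of each pair contribute. If such a $B$ contains $p$ of the $b_l$ and omits $m$ of the $t-j$ unpaired members of $B'$, then $f(B) = (-1)^p$ and $|B' \setminus B| = m+p$. There are $\binom{j}{p}\binom{t-j}{m}\binom{n-t-j}{m}$ such coalitions. The formula $H_m = \int_0^1 (1-y^m)/(1-y)\,dy$ gives
\[
-\sum_{p=0}^j (-1)^p \binom{j}{p} H_{m+p} = \int_0^1 y^m (1-y)^{j-1}\,dy = \frac{m!\,(j-1)!}{(m+j)!}.
\]
By Vandermonde's identity, therefore,
\[
\binom{n}{t} \tau_j
= \frac{(j-1)!\,(t-j)!}{t!} \sum_{m \ge 0} \binom{t}{t-j-m}\binom{n-t-j}{m}
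= \frac{(j-1)!\,(t-j)!}{t!} \binom{n-j}{t-j}.
\]
Thus $\tau_j = 1/(j\binom{n}{j})$, which together with~(\ref{grad}) proves the lemma.
\end{proof}

By the lemma, the restriction of $\Psi$ to functions of mean zero has nuclear norm (sum of singular values) $\Lambda = \sum_{j=1}^J D_j \omega_j$. This is the right-hand side of~(\ref{formula}).

To prove that $\lambda(n,k) \ge \Lambda$, take an exact design of cost $\mu$ and set
\begin{equation}
\label{psi}
\psi(A,i;B) = c_{A,i} - \ip{u_{A,i}}{r_B}.
\end{equation}
This kernel vanishes when $i \in B$ and sums to $1$ over $i \in A$. (The ranks of such kernels characterize the size of span programs, as shown by~\cite{gal}.) On functions of mean zero, the term $c_{A,i}$ contributes nothing. The other term is a product of two operators with Hilbert--Schmidt norms at most $\mu$ and $1$. So the restriction of $\psi$ to these functions has nuclear norm at most $\mu$.

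Now average $\psi$ over all permutations of the parties, which cannot increase that norm. The average still vanishes when $i \in B$ and sums to $1$, and for fixed $A$ and $B$ it takes the same value at all $i \in A \setminus B$. The average is therefore $\Psi$, and $\Lambda \le \mu$.

To construct a design of cost $\Lambda$, we use the following lemma.

\begin{lemma}
\label{blocks}
Suppose that $\sum_{i \in A} c_{A,i} = 1$ for every $A$. Suppose also that, for each $j$ in a finite set, we have a number $\mu_j > 0$ and vectors satisfying
\[
\|r_B^{(j)}\| \le 1, \qquad \sum_{i \in A} u_{A,i}^{(j)} = 0, \qquad \frac1k \sum_{i \in A} \|u_{A,i}^{(j)}\|^2 \le \mu_j^2,
\]
and that $c_{A,i} = \sum_j \ip{u_{A,i}^{(j)}}{r_B^{(j)}}$ whenever $i \in A \cap B$. Then the direct sum of the underlying spaces carries an exact design of cost at most $\mu = \sum_j \mu_j$.
\end{lemma}

\begin{proof}
Take $r_B = \bigoplus_j \sqrt{\mu_j/\mu}\; r_B^{(j)}$ and $u_{A,i} = \bigoplus_j \sqrt{\mu/\mu_j}\; u_{A,i}^{(j)}$.
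\end{proof}

For $1 \le j \le J$, choose an orthonormal basis $(f_{j,l})_l$ of $V_j$ and set
\[
r_B^{(j)} = D_j^{-1/2} \bigl( f_{j,l}(B) \bigr)_l, \qquad
u_{A,i}^{(j)} = -D_j^{1/2} \bigl( (\Psi f_{j,l})(A,i) \bigr)_l.
\]
The norms of these vectors do not depend on the basis. They are therefore invariant under permutations of the parties, and so equal their root-mean-square values, $1$ and $D_j \omega_j$. Also, $\sum_i (\Psi f_{j,l})(A,i) = \E f_{j,l} = 0$. Expanding $\Psi(A,i;\cdot)$ in the orthonormal basis gives
\[
\Psi(A,i;B) = \frac1k - \sum_{j=1}^J \ip{u_{A,i}^{(j)}}{r_B^{(j)}},
\]
and the left-hand side vanishes for $i \in B$. Lemma~\ref{blocks}, with $\mu_j = D_j\omega_j$, yields an exact design with $c_{A,i} = 1/k$ and $\|u_{A,i}\| = \Lambda$. Its dimension is $\sum_{j=1}^J D_j = \binom{n}{J} - 1$. This proves Theorem~\ref{main}.

\begin{proof}[Proof of Corollary~\ref{onebit}]
Formula~(\ref{formula}) gives $\lambda(k,k) = 1 - 1/k$, and restricting a design to $k$ parties gives $\lambda(k,k) \le \lambda(n,k)$. Let $g(y) = y(n+1-y)$. The summand in~(\ref{formula}) is the derivative of $2\sqrt{g}$ at $j$. This derivative is positive and decreasing on $[1,J]$ and is less than $\sqrt{n}$ at $1$. Comparing the sum with an integral yields
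\begin{equation}
\label{integral}
2\sqrt{g(J)} - 2\sqrt{n} \le \sqrt{g(k)}\; \lambda(n,k) < 2\sqrt{g(J)} - \sqrt{n}.
\end{equation}
The definition of $J$ gives $J/(J+1) \le g(J)/g(k) \le 1$ and $1/k \le n/g(k) \le 2/J$. Hence~(\ref{integral}) shows that $\lambda(n,k) \to 2$ as $J \to \infty$, and that $\lambda(n,k) < 2 - 1/\sqrt{k}$. The last bound is at most $2 - 2/k$ when $k \ge 4$. For the remaining cases, (\ref{formula}) gives $\lambda(n,2) < 1/\sqrt2 < 1$ and $\lambda(n,3) < 2/3 + 1/\sqrt6 < 4/3$.
\end{proof}

\section{Proof of Theorem~\ref{beaver}}
\label{appC}

Condition on $U = a$ and $X = b$. The entries of $[P]$ and $[R]$ have mean square $(k^{-2} + \lambda^2)\sigma^2 < 4.25\,\sigma^2$, where $\lambda = \lambda(n,k)$. Those of $[PR]$ have mean square less than $4.25\,\sigma^4$. The variables $a-P$ and $b-R$ have mean square at most $1.25\,\sigma^2$. The two factors of each of the last three terms of~(\ref{product}) are independent, so the first claim follows.

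Fix a coalition $B$, and let $G_U$, $G_X$, $G_P$, $G_R$, $G_{PR}$ be the five noise vectors. The coalition's observations are functions of
\begin{gather*}
U r_B + \sigma G_U, \quad X r_B + \sigma G_X, \quad P r_B + \sigma G_P, \quad R r_B + \sigma G_R, \quad PR\, r_B + \sigma^2 G_{PR}, \\
U - P, \quad X - R, \quad G_U - G_P, \quad G_X - G_R.
\end{gather*}
Replace $(U,X,P,R)$ with $(0,0,P-a,R-b)$. Add $a r_B/\sigma$ to $G_U$ and $G_P$, add $b r_B/\sigma$ to $G_X$ and $G_R$, and add $(aR + bP - ab)\, r_B/\sigma^2$ to $G_{PR}$. None of the nine quantities changes.

So the divergence of the observations at inputs $(a,b)$ from those at inputs $(0,0)$ is at most the divergence of the shifted randomness from the original. By the chain rule, the latter is at most
\[
\frac{3(a^2+b^2)}{2\sigma^2} + \frac{\E (aR + bP - ab)^2}{2\sigma^4}
= \frac{2(a^2+b^2)}{\sigma^2} + \frac{a^2 b^2}{2\sigma^4} \le \frac{33}{8\sigma^2}
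\]
nats. This is less than $6/\sigma^2$ bits, and it bounds the mutual information as in Appendix~\ref{appA}.

\section{Proof of Theorem~\ref{lower}}
\label{appD}

For a positive semidefinite matrix $\varrho$ of trace $1$, write $H(\varrho) = -\operatorname{tr}(\varrho \log_2 \varrho)$. We use the following case of Holevo's theorem~\cite{holevo}. Let $\varrho_0$ and $\varrho_1$ be two such matrices, $Q$ an orthogonal projection, and $z$ a uniform bit. If a bit $y$ equals $1$ with conditional probability $\operatorname{tr}(Q\varrho_z)$, then
\[
I(z;y) \le H\Bigl(\frac{\varrho_0+\varrho_1}{2}\Bigr) - \frac{H(\varrho_0)+H(\varrho_1)}{2}.
\]
When $Q\varrho_0 = 0$, the outcome $y = 1$ determines $z$. Then $I(z;y)$ is at least the probability of that outcome, so
\begin{equation}
\label{holevo}
\frac{\operatorname{tr}(Q\varrho_1)}{2} \le H\Bigl(\frac{\varrho_0+\varrho_1}{2}\Bigr) - \frac{H(\varrho_0)+H(\varrho_1)}{2}.
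\end{equation}

Take an exact design of cost $\mu$ and storage $d$. Projecting the $r_B$ onto $E_1 + \dots + E_n$, we may assume that $D \le nd$. Let $v_B$ be the unit vector in $\R^{D+1}$ in the direction of $(1, r_B)$. Let $Q_i$ be the orthogonal projection onto the span of the vectors $(c_{A,i}, -u_{A,i})$ with $A \ni i$.

If $i \in B$, then $Q_i v_B = 0$. If $i \notin B$ and $A = B \cup \{i\}$, then the kernel~(\ref{psi}) equals $1$. Since $\|(1,r_B)\|^2 \le 2$ and $\|(c_{A,i},-u_{A,i})\|^2 \le 2\|u_{A,i}\|^2$, we get $\|Q_i v_B\|^2 \ge 1/(4\|u_{A,i}\|^2)$. By Jensen's inequality, the average over all pairs $(B,i)$ with $i \notin B$ satisfies
\begin{equation}
\label{accept}
\E\, \|Q_i v_B\|^2 \ge \frac{1}{4\mu^2}.
\end{equation}

Choose $J$ disjoint pairs of parties $(a_l, b_l)$ and $k-1-J$ further parties, which is possible because $J \le n-k+1$. For $z \in \{0,1\}^J$, let $B(z)$ consist of the further parties, the $a_l$ with $z_l = 0$, and the $b_l$ with $z_l = 1$. For a binary string $w$, let $\varrho_w$ be the average of $v_{B(z)} v_{B(z)}^\top$ over all $z$ that begin with $w$.

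If $w$ has length $l-1$, then $Q_{a_l} \varrho_{w0} = 0$, so~(\ref{holevo}) applies to $\varrho_{w0}$ and $\varrho_{w1}$. Average it over $w$ and sum over $l$. The entropies telescope, and each lies between $0$ and $\log_2(D+1)$. Hence
\[
\frac12 \sum_{l=1}^J \E\bigl( \|Q_{a_l} v_{B(z)}\|^2 \bigm| z_l = 1 \bigr) \le \log_2(nd+1).
\]
Finally, average over all choices of the pairs and the further parties. Given $z_l = 1$, the pair $(B(z), a_l)$ becomes uniform over the pairs in~(\ref{accept}). Thus $J/(8\mu^2) \le \log_2(nd+1)$.

\section{Proof of Theorem~\ref{upper}}
\label{appE}

For $0 < \theta < 1$, call a design \emph{$\theta$-contracting} if $\|u_A\| \le \theta$ and $\ip{u_{A,i}}{u_A} = c_{A,i}\|u_A\|^2$ for all $A$ and $i \in A$. The first lemma makes such a design exact. The geometric series alone would multiply the cost by $1/(1-\theta)$, and symmetrizing the tensors reduces this factor to its square root.

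\begin{lemma}
\label{amplify}
Suppose that there are a $\theta$-contracting design of dimension $D$ and cost $\mu$ and an exact design of dimension $D'$ and cost $\mu'$. Then, for every integer $M \ge 1$, there is an exact design of dimension at most $(M + D') D^M$ and cost at most
\[
\frac{4\mu}{\sqrt{1-\theta}} + 2\theta^{M-1}\mu'.
\]
\end{lemma}

\begin{proof}
We mark the exact design with primes and suppress the subscripts $A$ and $B$, writing $c_i$, $u_i$, $u$, $r$ for $c_{A,i}$, $u_{A,i}$, $u_A$, $r_B$. Set $\xi = \ip{u}{r}$ and $v_i = u_i - c_i u$. Then $\sum_i v_i = 0$ and $v_i \perp u$, so $\|v_i\| \le \|u_i\|$. The expression
\[
(c_i - \ip{u_i}{r}) \sum_{j=0}^{M-1} \xi^j + \xi^M (c_i' - \ip{u_i'}{r'})
\]
vanishes when $i \in B$. It equals
\[
c_i - \sum_{j=1}^{M-1} \ip{v_i}{r}\, \xi^{j-1} - \ip{u_i - c_i' u}{r}\, \xi^{M-1} - \xi^M \ip{u_i'}{r'}.
\]
We write the subtracted terms as inner products in order to apply Lemma~\ref{blocks}.

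For $j < M$, take $r^{(j)} = r^{\otimes j}$. Let $u_i^{(j)}$ be the average of the $j$ tensor products having $v_i$ in one position and $u$ in the other $j-1$. These products are mutually orthogonal, so we may take $\mu_j = \mu\, \theta^{j-1}/\sqrt{j}$. For the last two terms, take
\begin{align*}
r^{(M)} &= r^{\otimes M}, & u_i^{(M)} &= (u_i - c_i' u) \otimes u^{\otimes (M-1)}, & \mu_M &= \theta^{M-1}(\mu + \mu'), \\
r^{(M+1)} &= r^{\otimes M} \otimes r', & u_i^{(M+1)} &= u^{\otimes M} \otimes u_i', & \mu_{M+1} &= \theta^M \mu',
\end{align*}
where the value of $\mu_M$ uses $|c_i'| \le \|u_i'\|$. In every case, $\sum_i u_i^{(j)} = 0$. Splitting the sum at $j = 1/(1-\theta)$ shows that $\sum_{j \ge 1} \theta^{j-1}/\sqrt{j} \le 3/\sqrt{1-\theta}$. Lemma~\ref{blocks} now gives the stated cost and dimension.
\end{proof}

The second lemma supplies both ingredients. All implied constants below are absolute.

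\begin{lemma}
\label{random}
(a) There is an exact design of storage $O(n)$, dimension $O(n^2)$, and cost $O(\sqrt{J})$.

(b) For every integer $s$ with $1 \le s \le J/4$, there is a $(1 - \frac{1}{18s})$-contracting design of dimension $O(n^3)$ and cost $O(\sqrt{J}/s)$.
\end{lemma}

\begin{proof}
We use two standard tail bounds. For $0 < \eta < 1$, a $\chi^2$ variable with $\nu$ degrees of freedom lies within $\eta\nu$ of $\nu$, except with probability $2e^{-\nu\eta^2/8}$; see Example~2.11 of~\cite{wainwright}. The singular values of a $p \times q$ standard normal matrix lie between $|\sqrt{p}-\sqrt{q}| - \tau$ and $\sqrt{p}+\sqrt{q}+\tau$, except with probability $2e^{-\tau^2/2}$; see Theorem~II.13 of~\cite{ds}.

We treat (a) as the case $s = -1/2$. Let $b$ be an even integer, and set $m = (n-k-s)b$, which is positive. Below we invoke the tail bounds $O(2^n)$ times. Each invocation fails with probability at most $2e^{-\Omega(b)}$ in (a), and at most $2e^{-\Omega(b/n)}$ in (b). So we can choose $b = O(n)$ in (a) and $b = O(n^2)$ in (b) such that all the bounds hold together with positive probability.

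\emph{Construction.} Let $Z$ be an $m \times nb$ standard normal matrix, with a block of $b$ columns assigned to each party. Let $\Pi$ be the orthogonal projection onto $\ker Z$, and let $e$ be the first coordinate vector of $\R^m$. For a set $S$ of parties, let $Z_{-S}$ be $Z$ with the blocks of $S$ deleted.

When $|S| < k+s$, let $p_S$ be the shortest solution of $Zp = e$ that vanishes on the blocks of $S$. Then $\|p_S\|^2 = e^\top (Z_{-S} Z_{-S}^\top)^{-1} e$. The reciprocal of this number is the squared distance from the first row of $Z_{-S}$ to the span of the other rows. Hence
\begin{equation}
\label{chi}
\|p_S\|^{-2} \text{ is } \chi^2 \text{ with } (k+s-|S|)\,b + 1 \text{ degrees of freedom.}
\end{equation}
Since $p_\emptyset \perp \ker Z$, we have $\Pi p_S = p_S - p_\emptyset$ and $\|\Pi p_S\|^2 = \|p_S\|^2 - \|p_\emptyset\|^2$.

For each quorum $A$ we will choose a vector $y \in \R^m$ that depends only on $Z_{-A}$. Write $Z^\top y = q + \sum_{i \in A} w_i$, where $w_i$ is supported on block $i$ and $q$ vanishes on the blocks of $A$. Set $z = \ip{y}{e} - \ip{q}{p_\emptyset}$, which will be positive, and $\alpha = \max_B \|\Pi p_B\|$. Define
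\[
r_B = \frac{p_B - p_\emptyset}{\alpha}, \qquad
u_{A,i} = -\frac{\alpha\, \Pi w_i}{z}, \qquad
c_{A,i} = \frac{\ip{w_i}{p_\emptyset}}{z}.
\]
These satisfy~(\ref{design}), because $Z p_\emptyset = e$ and $\ip{w_i}{p_B} = 0$ for $i \in B$. The design has storage $b$ and dimension at most $nb$. Since $\Pi Z^\top = 0$, we have $u_A = \alpha\, \Pi q/z$.

\emph{Cost.} We claim that $\|\Pi w\|^2 \le 144 (k/n) \|w\|^2$ for every $w$ supported on one block. This is trivial if $n < 8k$. Otherwise, note that $\ker Z$ has the same law as the range of an $nb \times (k+s)b$ standard normal matrix $F$, and that $k+s \le 2k \le n/4$. By the tail bounds, the least singular value of $F$ is at least $\sqrt{nb}/4$, and each block of $b$ rows has norm at most $3\sqrt{kb}$. The claim follows from $\|\Pi w\| = \|(F^\top F)^{-1/2} F^\top w\|$.

The vector $y$ is independent of the blocks of $A$. So $\sum_i \|w_i\|^2/\|y\|^2$ is $\chi^2$ with $kb$ degrees of freedom, and is at most $2kb$. Consequently,
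\begin{equation}
\label{cost}
\frac1k \sum_{i \in A} \|u_{A,i}\|^2 \le \frac{288\, k b}{n} \cdot \frac{\alpha^2 \|y\|^2}{z^2}.
\end{equation}
We will also use the inequality $k(n-k+1)/n \le 2J$.

\emph{Part (a).} The space $\ker Z_{-A}^\top$ is a uniformly random subspace of $\R^m$ of dimension $b/2$. The squared length of the projection of $e$ onto it is distributed as a ratio of (dependent) $\chi^2$ variables with $b/2$ and $m$ degrees of freedom, and so is at least $b/(6m)$. Let $y$ be the multiple of this projection with $\ip{y}{e} = 1$. Then $q = 0$ and $z = 1$, and the design is exact. Moreover, $\|y\|^2 \le 6m/b \le 6(n-k+1)$, and~(\ref{chi}) gives $\alpha^2 \le \max_B \|p_B\|^2 \le 4/b$. The right-hand side of~(\ref{cost}) is therefore $O(J)$.

\emph{Part (b).} Let $y = (Z_{-A} Z_{-A}^\top)^{-1} e$. Then $q = p_A$ and $z = \|p_A\|^2 - \|p_\emptyset\|^2$, so $\|u_A\|^2 = \alpha^2/z$. Since $\ip{w_i}{p_A} = 0$,
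\[
\ip{u_{A,i}}{u_A} = -\frac{\alpha^2 \ip{w_i}{p_A - p_\emptyset}}{z^2} = c_{A,i} \|u_A\|^2.
\]
Apply the tail bound to~(\ref{chi}) with $\eta = 1/(10s)$, noting that $(1+\eta)/(1-\eta) \le 1 + 2/(9s)$ and $k \ge 4s$. For all $A$ and $B$, we get
\[
\frac{\|p_B\|^2}{\|p_A\|^2} \le \Bigl(1 - \frac{1}{3s}\Bigr)\Bigl(1 + \frac{2}{9s}\Bigr) \le 1 - \frac{1}{9s},
\qquad
\frac{\|p_\emptyset\|^2}{\|p_A\|^2} \le \frac13 \cdot \frac{11}{9} < \frac12.
\]
Subtracting $\|p_\emptyset\|^2$ from the numerator and denominator of the first ratio only decreases it. Thus $\alpha^2/z \le 1 - 1/(9s)$, and the design is $(1 - \frac{1}{18s})$-contracting.

The same bounds give $\alpha \le \|p_A\|$ and $z \ge \|p_A\|^2/2$. Finally,
\[
\sqrt{(n-k)b} - \sqrt{m} \ge \frac{s\sqrt{b}}{2\sqrt{n-k}},
\]
and by the tail bound the least singular value of $Z_{-A}$ is at least half the right-hand side. Since $\|Z_{-A}^\top y\| = \|p_A\|$, we obtain $\|y\|^2 \le 16 (n-k) \|p_A\|^2/(s^2 b)$. The right-hand side of~(\ref{cost}) is therefore $O(J/s^2)$.
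\end{proof}

Part (a) proves the bound $CJ$ in Theorem~\ref{upper}. For an integer $s$ with $1 \le s \le J/4$, apply Lemma~\ref{amplify} to the two designs of Lemma~\ref{random}, with $M = 1 + \lceil 9 s \ln s \rceil$, so that $\theta^{M-1} \le 1/\sqrt{s}$. The result is an exact design of cost $O(\sqrt{J/s})$. Its dimension, and hence its storage, is at most $\exp(C_1 s (\ln n)^2)$ for an absolute constant $C_1 \ge 6$.

Given $d \ge Cn$, set $s = \lfloor \ln d/(C_1 (\ln n)^2) \rfloor$. If $s = 0$, use part (a). If $1 \le s \le J/4$, use the design just constructed. If $s > J/4$, then $d \ge n^J$, so the design of Theorem~\ref{main} has storage $d$, and its cost is less than $2$. In each case the squared cost is $O(1 + J(\ln n)^2/\ln d)$, which completes the proof.

\end{document}
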